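# Hydras and Edge-Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hydra number of a graph $G$ is the minimal number of clauses needed to express that each edge of $G$, viewed as a pair of variables, implies all variables. The graph is single-headed if one clause per edge suffices. We determine which lower bounds on connectivity and minimum degree force a graph to be single-headed. Every 3-edge-connected graph of minimum degree at least four is single-headed. More generally, the hydra number of a 3-edge-connected graph is at most its number of edges plus its number of vertices of degree three. The known line graph bound can overestimate the hydra number of these graphs by a linear term.

Neither hypothesis can be weakened. There are 2-connected graphs of arbitrarily large fixed degree, and 3-connected cubic planar graphs, whose hydra number exceeds the number of edges by a linear term. Deciding single-headedness is NP-complete for 3-connected cubic planar graphs.

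## 1. Introduction

We study how the connectivity of a graph affects its hydra number, a parameter introduced by Sloan, Stasi and Turán [11]. Let $H$ be a directed hypergraph whose hyperarcs have the form $u,v\to w$, with *body* $\{u,v\}$ and *head* $w\notin\{u,v\}$. *Forward chaining* starts with a set of marked vertices and repeatedly marks the head of a hyperarc whose body is marked. The hypergraph *represents* a graph $G=(V,E)$ if its bodies are edges of $G$ and forward chaining from any edge of $G$ marks all of $V$. The *hydra number* $h(G)$ is the least number of hyperarcs in such a hypergraph.

Graphs are simple, with at least three vertices and no isolated vertices. Every edge must then be a body, so the *excess*
$$\mathrm{ex}(G)=h(G)-|E(G)|$$
is nonnegative. A graph of excess zero is *single-headed*. We ask: *how well connected must a graph be in order to be single-headed?*

### 1.1. Motivation

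Reading hyperarcs as Horn clauses, $h(G)$ is the size of a shortest Horn formula saying that every edge implies every variable [11]. Single-headed graphs are the instances in which minimizing the number of clauses gives the same value as the easier problem of minimizing the number of bodies.

Two facts from [11] point towards connectivity. A cut-edge with at least two vertices on each side rules out single-headedness, and a Hamiltonian line graph guarantees it. A 4-edge-connected graph has a spanning closed trail (Jaeger [8]) and hence a Hamiltonian line graph (Harary and Nash-Williams [7]), so it is single-headed. This leaves edge-connectivity two and three. There, no constant bound on the minimum degree makes the line graph Hamiltonian, so a positive answer has to use more of the power of forward chaining.

### 1.2. Summary of results

The main result is Theorem 4.5: the excess of a 3-edge-connected graph is at most its number of vertices of degree three. In particular, **every 3-edge-connected graph of minimum degree at least four is single-headed.**

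The proof has two parts. In Section 3 we find spanning strongly connected subgraphs in which, apart from a designated set of vertices, no vertex has more outgoing than incoming arcs. In Section 4 we turn these into hyperarcs. The key point is that one side of a 3-edge-cut, entered through any edge of the cut, can pass the marking on through both other edges. If that side has no vertex of degree three, this costs no additional hyperarc.

The general upper bound of [11] is $\mathrm{ex}(G)\le p(G)$. Here $p(G)$ is the least path cover number of the line graph of a spanning subgraph with no isolated vertices, and [11] gives one family of single-headed graphs with $p(G)$ linear. Section 5 shows that $p(G)$ can be linear for 3-edge-connected graphs of any fixed minimum degree at least four. Thus that bound does not imply Theorem 4.5.

Section 6 gives the counterexamples needed to complete the answer (Corollary 6.5). For $1\le\lambda\le\delta$, all $\lambda$-edge-connected graphs of minimum degree at least $\delta$ are single-headed if and only if $\lambda\ge3$ and $\delta\ge4$. In every other case the excess can be linear in the number of vertices.

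Kučera [9] proved that deciding single-headedness is NP-complete. We obtain this for 3-connected cubic planar graphs (Corollary 6.4). Bérczi et al. [1] gave approximation algorithms for the generalization of hydras to larger bodies.

Several of our tools have classical sources. Contracting subgraphs with two edge-disjoint spanning trees is the idea of Catlin's reduction method [3]. The orientation steps in Theorem 3.2 are in the spirit of Frank and Gyárfás [5], and Lemma 3.3 adapts the matching argument of Eswaran and Tarjan [4]. In Section 6.2 we insert gadgets at one color class of a cubic bipartite graph, a device used by Čada, Kabela, Kaiser and Vrána [2] for $T$-connectors.

## 2. Preliminaries

For a vertex set $X$, let $E(X)$ be the set of edges with both ends in $X$. The *boundary edges* of $X$ are those with exactly one end in $X$, and $d(X)$ is their number. Contracting a set identifies its vertices and deletes the resulting loops. Thus multigraphs may have parallel edges but no loops.

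A *strong subgraph* of a multigraph $M$ is a strongly connected digraph on all of $V(M)$ obtained by orienting some of the edges and omitting the others. Outdegree and indegree are written $d^+$ and $d^-$.

An edge is *active* once both its ends are marked. An edge $e$ *activates* $f$ if forward chaining from $e$ makes $f$ active. For distinct edges $e=uv$ and $f=vw$, we write $e\Rightarrow f$ for the hyperarc $u,v\to w$, which makes $e$ activate $f$.

We use the following two results.

**Proposition 2.1** ([11, Section 3]). *If $G'$ is a spanning subgraph of $G$ with no isolated vertices, then $\mathrm{ex}(G)\le\mathrm{ex}(G')$.*

**Theorem 2.2** (Nash-Williams [10], Tutte [14]). *A multigraph has two edge-disjoint spanning trees if and only if, for every partition of its vertices into $k$ parts, at least $2k-2$ edges join different parts.*

## 3. Strong subgraphs with few outgoing arcs

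A single-headed edge passes the marking on to one adjacent edge. If the marking is to follow a digraph, a vertex therefore needs an incoming arc for each outgoing arc. This section constructs such digraphs.

### 3.1. Expanding a vertex

A set spanned by two edge-disjoint trees behaves like a single vertex, as long as at most two arcs leave it.

**Lemma 3.1.** *Suppose that $M[Q]$ has two edge-disjoint spanning trees. Let $D$ be a strong subgraph of $M/Q$ in which the contracted vertex $q$ satisfies $1\le d^+(q)\le\min\{2,d^-(q)\}$. Then, by adding arcs inside $Q$, one can extend $D$ to a strong subgraph of $M$ with $d^+(v)\le d^-(v)$ for all $v\in Q$.*

*Proof.* Let $b_1,\dots,b_t$ be the arcs leaving $q$, where $t\le2$. Each lies on a directed cycle of $D$. As $d^-(q)\ge t$, we can choose distinct arcs $a_1,\dots,a_t$ entering $q$ so that each $b_j$ lies on a directed cycle with some $a_i$.

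Add to $M[Q]$ a new vertex $z$, and attach the $2t$ chosen edges to $z$ in place of their ends outside $Q$. Let $T_1,T_2$ be the two trees. In the union of $T_1$ and the edges at $z$, the vertices of odd degree form a subset of $Q$ of even size. Some subforest of $T_2$ has exactly these vertices of odd degree. Let $K$ be its union with $T_1$.

Together with the edges at $z$, the connected multigraph $K$ has an Euler tour. Deleting $z$ from the tour decomposes $K$ into $t$ possibly trivial trails, which cover $Q$ and pair up the chosen edges. If $t=2$, the two trails share a vertex $w$, since $K$ is connected. If they pair $a_1$ with $a_2$, we exchange their halves at $w$. If $t=1$, let $w$ be any vertex of $Q$. In all cases we get trails through $w$, each joining some $a_i$ to some $b_j$. Orient them from $a_i$ to $b_j$ and add them to $D$.

The trails and the chosen arcs are balanced at every vertex of $Q$, and no other arc leaves $Q$. This gives the degree condition.

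The vertex $w$ reaches every $b_j$, hence every vertex outside $Q$, hence every $a_i$, and hence all of $Q$. Conversely, every vertex reaches $Q$, and every vertex of $Q$ reaches some $b_j$. From there it reaches some $a_i$ and then $w$. ∎

### 3.2. The orientation theorem

Let $M$ be a multigraph with a vertex $r$ incident with exactly three edges $a,b,c$. Put $Y=V(M)\setminus\{r\}$ and fix $R\subseteq Y$. A strong subgraph of $M$ is *admissible* if $d^+(v)\le d^-(v)$ for all $v\in Y\setminus R$. It has *type* $O$ if $a$ is the only arc leaving $r$ and $O$ is the set of arcs entering $r$.

**Theorem 3.2.** *Assume that*

* *every vertex of $Y$ has degree at least three, and those of degree three are in $R$;*
* *$d(X)\ge4$ for every $X\subsetneq Y$ with $|X|\ge2$.*

*Let $u$ be the end of $c$ in $Y$. Then both of the following hold.*

*(i) There is an admissible subgraph of type $\{b\}$.*

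*(ii) There is an admissible subgraph of type $\{b,c\}$, or else $u\notin R$ and some admissible subgraph of type $\{b\}$ omits an edge of $M[Y]$ at $u$.*

*Proof.* We use induction on $|Y|$. If $|Y|=1$ then $Y=R$, and both claims are clear.

Let $|Y|\ge2$. There is an edge $f$ of $M[Y]$ at $u$, as otherwise $a,b,c$ would all end at $u$ and $d(Y\setminus\{u\})$ would be zero.

Suppose first that $M[Y]-f$ has two edge-disjoint spanning trees. Apply Lemma 3.1 to $M-f$, with $Q=Y$ and $D$ the directed 2-cycle formed by $a$ and $b$. This gives an admissible subgraph of type $\{b\}$ omitting $f$. If $u\in R$, we may also add $c$, directed towards $r$. So (i) and (ii) hold.

We may thus assume that $M[Y]-f$ has no such trees. For a partition $\mathcal P$ of $Y$ and $B\subseteq\mathcal P$, let $e(B)$ count the edges joining two different parts in $B$. Among partitions with at least two parts, choose $\mathcal P$ to minimize $e(\mathcal P)-2|\mathcal P|$. By Theorem 2.2, applied to $M[Y]-f$, the minimum is at most $-2$. We note three properties.

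1. *Each part induces a multigraph with two edge-disjoint spanning trees.* Otherwise Theorem 2.2 splits it into $j$ pieces joined by at most $2j-3$ edges, which lowers the minimum.
2. *Every nonempty $B\subseteq\mathcal P$ has $e(B)\le2|B|-2$.* We have seen this for $B=\mathcal P$. For any other $B$, a violation would let us lower the minimum by merging its parts.
3. *Each part $Q$ has $d(Q)\ge4$ or is a single vertex of $R$ of degree three.* This follows from the hypotheses.

Regard the parts as vertices, by contracting them. Let $i(B)=e(B)+d(\bigcup B)$ be the number of edges incident with members of $B$.

*Case 1: some nonempty $B\subseteq\mathcal P$ has $i(B)\le2|B|$.*

Choose $B$ minimal under inclusion. By property 3, $|B|\ge2$. Some $Q\in B$ is incident with a boundary edge of $\bigcup B$, so
$$i(B)\ge i(B\setminus\{Q\})+1\ge2|B|.$$
Hence $i(B)=2|B|$, and $i(B')\ge 2|B'|$ for all $B'\subseteq B$. By Hall's theorem, each edge incident with $B$ can be given to one of its ends in $B$, its *owner*, so that every member of $B$ owns exactly two edges.

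Orient the edges between members of $B$ away from their owners, obtaining a digraph $D_B$ on $B$. A nonempty proper subset $B'$ of $B$ has $i(B')>2|B'|$, so it is incident with an edge owned by $B\setminus B'$. That edge is an arc entering $B'$. Thus $D_B$ is strongly connected. Every boundary edge of $\bigcup B$ is owned by its end in $B$, so each $Q\in B$ has indegree $d(Q)-2$ in $D_B$.

Now return to $M$, contract $\bigcup B$ to one vertex, and put this vertex into $R$. The resulting multigraph $M'$ is smaller and satisfies the hypotheses. We claim that every admissible subgraph $D'$ of $M'$ extends to an admissible subgraph of $M$ by adding arcs inside $\bigcup B$.

First replace the contracted vertex by $D_B$, which preserves strong connectivity. Every arc now leaving a part $Q\in B$ is owned by $Q$, so $Q$ has outdegree at most two. If $d(Q)\ge4$, its indegree is at least two, and we expand it using property 1 and Lemma 3.1. This does not change the degrees of the other vertices or parts. The remaining parts in $B$ are vertices of $R$. This proves the claim.

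The extension preserves the type. In the second alternative of (ii) for $M'$, the end of $c$ is not the contracted vertex, so it is $u$, and the omitted edge stays omitted. Hence (i) and (ii) follow by induction.

*Case 2: every nonempty $B\subseteq\mathcal P$ has $i(B)\ge2|B|+1$.*

Since $i(\mathcal P)=e(\mathcal P)+3$, property 2 gives $e(\mathcal P)=2|\mathcal P|-2$. By the choice of $\mathcal P$ and Theorem 2.2, $M[Y]$ has two edge-disjoint spanning trees. Lemma 3.1 gives (i) as before.

Leaving out $a$, every $B\subseteq\mathcal P$ is incident with at least $2|B|$ edges, with equality for $B=\mathcal P$. By Hall's theorem these edges can be given to incident parts so that each part owns two. Orient them away from their owners, and orient $a$ away from $r$. Then $b$ and $c$ enter $r$.

Every nonempty $B\subseteq\mathcal P$ is entered by an arc, because $i(B)>2|B|$. It is also left by an arc, because it owns $2|B|>e(B)$ edges. So the digraph is strongly connected. Each part $Q$ has outdegree two and indegree $d(Q)-2$. Expanding the parts with $d(Q)\ge4$ by Lemma 3.1 gives an admissible subgraph of type $\{b,c\}$. ∎

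### 3.3. Choosing successors

It remains to decide which incoming arc is responsible for which outgoing arc.

**Lemma 3.3.** *Let $D$ be a strongly connected loopless digraph with at least two vertices, and let $S$ be a set of vertices satisfying $d^+\le d^-$. For each arc $e$ entering a vertex $v\in S$, one can choose an arc $\sigma(e)$ leaving $v$ so that the following digraph $\Lambda$ is strongly connected. Its nodes are the arcs of $D$. An arc $e$ entering $v\in S$ has the single successor $\sigma(e)$, and an arc entering $v\notin S$ has all arcs leaving $v$ as successors.*

*Proof.* This is clear for $S=\emptyset$. We add the vertices of $S$ one at a time. Let $v$ be the next vertex, and let $I$ and $O$ be its sets of incoming and outgoing arcs. Delete from the current $\Lambda$ all links from $I$ to $O$, obtaining $\Lambda_0$. In $\Lambda_0$ every node is reachable from $O$ and reaches $I$.

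Take a maximal family of disjoint pairs $(o_1,i_1),\dots,(o_k,i_k)$ in $O\times I$ such that $o_j$ reaches $i_j$ in $\Lambda_0$. Put $\sigma(i_j)=o_{j+1}$, with indices modulo $k$. As $|I|\ge|O|$, we can extend $\sigma$ to a surjection from $I$ onto $O$.

The paired nodes now lie in one strong component $C$. By maximality, every unpaired node of $I$ is reachable from a paired node of $O$. So $C$ reaches all of $I$, hence all of $O$, hence every node. Likewise every unpaired node of $O$ reaches a paired node of $I$. So all of $O$ reaches $C$, and therefore all of $I$ and all other nodes do too. ∎

## 4. The hydra number of 3-edge-connected graphs

Throughout this section $G$ is 3-edge-connected. A *3-pole* is a vertex set $Y$ with $d(Y)=3$. If $|Y|\ge2$, then every $v\in Y$ has a neighbor in $Y$, as otherwise $d(Y\setminus\{v\})=0$. Let $n_3(Y)$ be the number of vertices of $Y$ having degree three in $G$.

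### 4.1. Wirings

**Definition 4.1.** Let $a$ be a boundary edge of a 3-pole $Y$, and let $O$ be a nonempty set of other boundary edges. A *wiring of $Y$ from $a$ to $O$* is a set $W$ of hyperarcs whose bodies are exactly the edges in $E(Y)\cup\{a\}$, such that under $W$

(i) forward chaining from $a$ marks all of $Y$ and makes every edge of $O$ active;

(ii) every edge of $E(Y)$ activates some edge of $O$.

The *excess* of $W$ is $|W|-|E(Y)|-1$. Let $x(Y)$ be the least number such that $Y$ has a wiring of excess at most $x(Y)$ for every choice of $a$ and $O$.

Wirings can be joined in a ring.

**Lemma 4.2.** *Let $Y_1,\dots,Y_k$, where $k\ge2$, be a partition of $V(G)$ into 3-poles. Let $e_1,\dots,e_k$ be distinct edges, with $e_i$ joining $Y_{i-1}$ to $Y_i$ (indices modulo $k$). If each $Y_i$ has a wiring from $e_i$ to $\{e_{i+1}\}$ of excess $x_i$, then $\mathrm{ex}(G)\le\sum_i x_i$.*

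*Proof.* In the union of the wirings, every body activates some $e_i$. It therefore activates all the $e_i$, and so reaches every vertex. Thus the spanning subgraph formed by the bodies has excess at most $\sum_i x_i$. It has no isolated vertices, and Proposition 2.1 applies. ∎

Wirings can also be nested. Partition a 3-pole $Y$, with boundary edges $a,b,c$, into single vertices and 3-poles. Let $M$ be obtained from $G$ by contracting each part, and contracting $V(G)\setminus Y$ to a vertex $r$. Let $R$ be a set of parts that are 3-poles, containing all parts with more than one vertex.

**Lemma 4.3.** *Let $D$ be an admissible subgraph of $M$ of type $O$. Then $Y$ has a wiring from $a$ to $O$ of excess at most $\sum_{Z\in R}x(Z)$.*

*Suppose further that $O=\{b\}$, that $c$ ends at a part $u\notin R$, and that $D$ omits an edge $f$ of $M-r$ at $u$. Then $Y$ also has a wiring from $a$ to $\{b,c\}$ with the same bound.*

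*Proof.* Take $\sigma$ and $\Lambda$ from Lemma 3.3, with $S=V(M)\setminus(R\cup\{r\})$. Choose the following hyperarcs.

* For each arc $e$ entering a vertex of $S$, take $e\Rightarrow\sigma(e)$.
* For each $Z\in R$, take a wiring of excess at most $x(Z)$ from one arc entering $Z$ to the set of all arcs leaving $Z$.

The edges of $E(Y)\cup\{a\}$ that are not yet bodies are of two kinds: second arcs entering parts in $R$, and edges of $M-r$ omitted by $D$. For such an edge $e$, let $Z$ be the part it enters or, if it is omitted, either of its end parts. Let $v$ be its end in $Z$.

* Take $e\Rightarrow e'$, where $e'$ is an arc leaving $Z$ if $Z=\{v\}$, and an edge of $E(Z)$ at $v$ otherwise.

In both situations $e$ activates an arc leaving $Z$. The chosen set has the required bodies and satisfies the excess bound.

A part in $R$ has degree three, so if two arcs enter it then only one leaves. Consequently every arc entering a part activates all its successors in $\Lambda$.

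The only successor of an arc in $O$ is $a$. So every arc of $D$ is reached from $a$ by a path in $\Lambda$ with no interior node in $O$, and $a$ activates every arc. This marks all parts, proving (i) of Definition 4.1.

Every edge of $E(Y)$ activates an arc of $D$. Following a shortest path in $\Lambda$ from that arc to $O$ proves (ii).

For the second statement, replace the hyperarc with body $f$ by $f\Rightarrow c$. This is possible because $u$ is a single vertex of $G$. The old hyperarc was used above only to verify (ii) for $f$ itself, which now activates $c$. Forward chaining from $a$ still marks all of $Y$. It therefore makes $f$ active, and then $c$. ∎

The last step goes beyond following paths in the line graph. The edge $f$ becomes active because its two ends were marked separately, and its head starts a second branch.

### 4.2. The upper bound

**Proposition 4.4.** *Every 3-pole $Y$ satisfies $x(Y)\le n_3(Y)$.*

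*Proof.* We use induction on $|Y|$. If $Y$ is a single vertex, it has degree three. The hyperarcs $a\Rightarrow e$ for $e\in O$ then form a wiring of excess at most one.

Otherwise, partition $Y$ into at least two parts, each a single vertex or a 3-pole, using as few parts as possible. Form $M$ as above, and let $R$ consist of all parts that are 3-poles. Every part has degree at least three. A union of at least two parts, but not of all of them, has at least four boundary edges, since otherwise we could merge those parts.

Thus Theorem 3.2 applies, for every labeling $a,b,c$ of the boundary edges of $Y$. By Lemma 4.3 and induction,
$$x(Y)\le\sum_{Z\in R}x(Z)\le n_3(Y).\qquad∎$$

**Theorem 4.5.** *If $G$ is 3-edge-connected and has $n_3$ vertices of degree three, then*
$$h(G)\le|E(G)|+n_3.$$
*In particular, every 3-edge-connected graph of minimum degree at least four is single-headed.*

*Proof.* If $G$ has no 3-pole, it is 4-edge-connected and hence single-headed, as recalled in Section 1.1. Otherwise let $Y$ be a 3-pole, and let $a,b$ be two of its boundary edges. The complement of $Y$ is also a 3-pole. By Proposition 4.4 we can wire $Y$ from $a$ to $\{b\}$, and its complement from $b$ to $\{a\}$, with total excess at most $n_3$. Apply Lemma 4.2. ∎

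## 5. Three-edge-connected graphs with large $p(G)$

In this section we show that the line graph bound can be far from the truth on the graphs of Theorem 4.5.

Let $A$ and $J$ be 3-connected cubic graphs, and let $F$ be $A$ with one vertex deleted. To *replace* a vertex of $J$ by $F$, delete it and join its three neighbors by a matching to the three vertices of degree two in $F$. It is standard that the result is cubic and 3-connected, and that it is planar if $A$ and $J$ are.

Take for $A$ Tutte's non-Hamiltonian 3-connected cubic planar graph on 46 vertices [13]. For $k\ge3$, let $J_k$ be obtained from the prism over a $k$-cycle by replacing each of its $2k$ vertices by $F$. Then $J_k$ has $90k$ vertices.

**Lemma 5.1.** *Every family of edge-disjoint, possibly trivial trails covering $V(J_k)$ has at least $k$ members.*

*Proof.* It suffices to show that each of the $2k$ copies of $F$ contains an end of a trail. Suppose some copy does not. Every visit to it then uses two of its three boundary edges, so there is exactly one visit. As the graph is cubic, this visit repeats no vertex. It is thus a Hamiltonian path of $F$ between two vertices of degree two. This makes $A$ Hamiltonian, a contradiction. ∎

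**Theorem 5.2.** *For all $\delta\ge4$ and $k\ge3$ there is a 3-edge-connected graph $G$ with minimum degree $\delta$ and $90(\delta+1)k$ vertices such that $\mathrm{ex}(G)=0$ and $p(G)\ge k$.*

*Proof.* Substitute a clique $K_{\delta+1}$ for each vertex of $J_k$, attaching the three incident edges to distinct vertices of the clique. A cut that splits a clique has at least $\delta$ edges, and any other cut is a cut of $J_k$. So the resulting graph $G$ is 3-edge-connected, and it is single-headed by Theorem 4.5.

Let $G'$ be a spanning subgraph of $G$ with no isolated vertices, and consider a cover of its line graph by vertex-disjoint paths. For a path $e_1,\dots,e_m$ in the cover, list the common ends of consecutive edges and drop immediate repetitions. This gives a trail of $G$ that uses only edges $e_i$ and meets all of them. If $m=1$, take one end of $e_1$. The trails obtained are edge-disjoint.

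Each clique has a vertex with no outside neighbor. So it contains an edge of $G'$ and is met by one of the trails. Contracting the cliques and applying Lemma 5.1 shows that there are at least $k$ paths. ∎

## 6. Well-connected graphs with large excess

We now show that both hypotheses for single-headedness in Theorem 4.5 are needed.

Fix an optimal hypergraph representing a graph $G$ on at least four vertices. A body is *single-headed* if it has exactly one head. That head is adjacent to a vertex of the body, since otherwise forward chaining from the body would stop at three vertices. Call a vertex *exceptional* if it is a head of a body with several heads. A body with $j\ge2$ heads contributes $j-1\ge j/2$ to the excess, so there are at most $2\,\mathrm{ex}(G)$ exceptional vertices.

Say that $q$ *launches* the edge $qv$ if

* the body $qv$ is single-headed and its head is not adjacent to $q$, and
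* some single-headed body containing $q$ has head $v$.

The *terminals* of a set $Y$ are the ends in $Y$ of its boundary edges. Call $Y$ *sealed* if each terminal lies on only one boundary edge, no two terminals are adjacent, $Y$ contains a non-terminal, and $G-Y$ contains an edge.

**Lemma 6.1.** *(i) A vertex $q$ launches at most $\lfloor d(q)/2\rfloor$ edges.*

*(ii) If $Y$ is sealed and contains no exceptional vertex, then some boundary edge of $Y$ is launched by its end outside $Y$.*

*Proof.* (i) Each launched edge $qv$ requires a single-headed edge at $q$ with head $v$. These edges are distinct for distinct $v$. None of them is launched by $q$, as their heads are adjacent to $q$.

(ii) Run forward chaining from an edge of $G-Y$, and let $w$ be the first non-terminal of $Y$ to be marked. The body that marks $w$ is single-headed, so it contains a neighbor $v$ of $w$. Then $v\in Y$, and $v$ is a terminal by the choice of $w$.

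All neighbors of $v$ in $Y$ are non-terminals. So the only neighbor of $v$ that can be marked before $w$ is its outside neighbor $q$. The body that marks $w$ is therefore $qv$, and $w$ is not adjacent to $q$.

The vertex $v$ was itself marked by a single-headed body. That body contains an already marked neighbor of $v$, which must be $q$. Hence $q$ launches $qv$. ∎

### 6.1. Connectivity two

**Theorem 6.2.** *For each fixed odd $d\ge3$ there are arbitrarily large 2-connected $d$-regular graphs whose excess is linear in their number of vertices.*

*Proof.* Start with a 2-connected $d$-regular graph on $n$ vertices. For each edge $xy$, take a copy of $K_{d+1}$ with one edge $st$ deleted, and replace $xy$ by $xs$ and $yt$. The result $G$ is 2-connected and $d$-regular, with $n+d(d+1)n/2$ vertices.

The $dn/2$ copies are sealed, while the original vertices launch at most $(d-1)n/2$ edges. By Lemma 6.1, at least $n/2$ copies contain an exceptional vertex. Hence $\mathrm{ex}(G)\ge n/4$. ∎

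### 6.2. Cubic graphs

Let $N$ be the cube with one vertex deleted. Its vertices are $t_1,t_2,t_3,s_1,s_2,s_3,o$, where $s_i$ is adjacent to $o$ and to the two $t_j$ with $j\ne i$. Let $P$ be obtained from $N$ by replacing $s_1,s_2,s_3$ by copies $S_1,S_2,S_3$ of $N$. It has 25 vertices.

For a 3-connected cubic graph $J$, let $J^*$ be obtained by replacing each vertex $v$ by a copy $P_v$ of $P$. Then $J^*$ is 3-connected and cubic, and it is planar if $J$ is.

**Theorem 6.3.** *Let $J$ be a 3-connected cubic graph. Then $J^*$ is single-headed if and only if $J$ is Hamiltonian. If $J$ is not Hamiltonian, its vertices can be covered by at most $4\,\mathrm{ex}(J^*)$ vertex-disjoint paths.*

*Proof.* Suppose that $J$ is Hamiltonian. In a copy of $N$ or $P$, write $e_i$ for the boundary edge at $t_i$. For a copy of $N$, take
$$e_1\Rightarrow t_1s_3\Rightarrow t_1s_2\Rightarrow s_2t_3\Rightarrow s_2o\Rightarrow os_1\Rightarrow s_1t_2\Rightarrow e_2,$$
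together with $t_2s_3\Rightarrow e_2$ and $os_3\Rightarrow os_1$. The displayed chain marks all seven vertices. Adding $t_3s_1\Rightarrow e_3$ gives a wiring from $e_1$ to $\{e_2,e_3\}$. Adding $t_3s_1\Rightarrow s_1t_2$ instead gives a wiring from $e_1$ to $\{e_2\}$. By symmetry, $x(N)=0$.

For a copy of $P$, apply Lemma 4.3 with $R=\{S_1,S_2,S_3\}$ to the admissible subgraph
$$r\to t_1\to S_2\to t_3\to S_1\to t_2\to r,\qquad S_2\to o\to S_3\to t_2.$$
It gives a wiring of excess zero from $e_1$ to $\{e_2\}$. By symmetry there is one for any two boundary edges. Lemma 4.2, applied along a Hamiltonian cycle of $J$, shows that $J^*$ is single-headed.

For the remaining claims, fix an optimal hypergraph representing $J^*$. Let $U$ be the set of vertices $v$ of $J$ for which $P_v$ contains an exceptional vertex, so that $|U|\le2\,\mathrm{ex}(J^*)$. Define a digraph on $V(J)$ with an arc $v\to w$ whenever the edge between $P_v$ and $P_w$ is launched by its end in $P_v$. It has two properties.

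* *Each $v\notin U$ has outdegree at most one.* The vertices $t_1,t_2,t_3,o$ of $P_v$ launch at most four edges in total. Three of these go into the sealed sets $S_1,S_2,S_3$.
* *Every nonempty proper subset $X$ of $V(J)$ disjoint from $U$ is entered by an arc.* The set $\bigcup_{v\in X}V(P_v)$ is sealed, because the neighbors that its terminals have inside it all lie in copies of $N$. So Lemma 6.1(ii) applies.

If $U=\emptyset$, the digraph is strongly connected with outdegrees at most one, and hence is a Hamiltonian cycle of $J$. In particular, this happens when $J^*$ is single-headed.

If $J$ is not Hamiltonian, then $U\ne\emptyset$, and by the second property every vertex is reachable from $U$. So there is a spanning forest of out-trees whose roots are the vertices of $U$. A root has at most three children, and any other vertex has at most one. Each tree is therefore covered by at most two disjoint paths, giving at most $2|U|\le4\,\mathrm{ex}(J^*)$ paths in all. ∎

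**Corollary 6.4.** *Deciding single-headedness is NP-complete for 3-connected cubic planar graphs. For each $k\ge3$ there is such a graph with $2250k$ vertices and excess at least $k/4$.*

*Proof.* A representation can be checked by forward chaining, so the problem is in NP. Hamiltonicity is NP-complete for 3-connected cubic planar graphs [6], and Theorem 6.3 gives the reduction. For the second statement take $J_k^*$. By Lemma 5.1, covering $J_k$ requires at least $k$ paths. So $J_k$ is not Hamiltonian, and $4\,\mathrm{ex}(J_k^*)\ge k$. ∎

Thus the term $n_3$ in Theorem 4.5 is best possible up to a constant factor. Combining Theorem 4.5, Theorem 6.2 and Corollary 6.4 answers the question of the introduction.

**Corollary 6.5.** *Let $1\le\lambda\le\delta$ be integers. If $\lambda\ge3$ and $\delta\ge4$, then every $\lambda$-edge-connected graph of minimum degree at least $\delta$ is single-headed. For every other fixed pair $(\lambda,\delta)$, there are arbitrarily large such graphs whose excess is linear in their number of vertices. The same holds with vertex-connectivity in place of edge-connectivity.*

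The graphs $J^*$ depend on 3-edge-cuts with edges on both sides. We do not know whether excluding such cuts, and smaller ones, is enough when vertices of degree three are present.

**Problem 6.6.** Is every graph with a 4-connected line graph single-headed?

A positive answer would follow from Thomassen's conjecture [12] that 4-connected line graphs are Hamiltonian.
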